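\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{remark}{Remark}
\newcommand{\fair}[2]{\frac{\text{#1}}{\text{#2}}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\eps}{\varepsilon}

\title{The Limits of EFX in Delegated Fair Division}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In delegated fair division, indivisible goods are allocated to $k$ centers with $n$ agents each, and fairness is required both among the centers and among all agents. When all agents have the same additive valuation, EF1 for the centers is known to be compatible with EFX for the agents. We show that this guarantee does not extend to general additive valuations, even approximately. For centers with bundle-based valuations and every $\alpha>1/2$, we construct instances that admit EFX allocations, but in which every $\alpha$-EFX allocation leaves a center envious after the removal of any $\Omega(\sqrt{\min\{n,k\}})$ goods. For exact EFX, two centers suffice to force $\Omega(\sqrt n)$ removals. For centers with item-based potential valuations, we locate the exact threshold when all agents share a ranking of the goods, $n\ge6$ and $k\ge3$. If $0<\alpha\le1/n$, then $n$ removals suffice and $n-1$ may be necessary. If $\alpha>1/n$, then no bound depending only on $n$, $k$ and $\alpha$ is possible.
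\end{abstract}

\section{Introduction}
Resources often reach individuals through an intermediary, such as a food bank or a university department. The intermediaries compare what they receive, and so do the individuals they represent. Deligkas, Fasoulakis, Ioannidis, Mancho and Markakis~\cite{DFD} formalized this as \emph{delegated fair division}. In their model, each of $k$ \emph{centers} represents $n$ agents and measures an allocation by the total value it can produce for them. A \emph{bundle-based} center evaluates another center by matching the existing bundles to its own agents, whereas an \emph{item-based} center may also break these bundles up.

When agents compare themselves across centers, most guarantees in~\cite{DFD} give envy-freeness up to one good (EF1) at both levels. There are two ways to ask for the stronger notion of envy-freeness up to any good (EFX). Requiring it of the centers is impossible, even for identical agents~\cite[Theorem~9]{DFD}. Requiring it of the agents looks more promising, since for identical additive agents it is compatible with EF1 among the centers~\cite[Theorem~8]{DFD}.

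How far does this last guarantee extend? Without centers, every additive instance admits a $1/\sqrt2$-EFX allocation~\cite{HV}, and we know of no additive instance of goods without an exact one. One could therefore hope that the centers can be treated almost fairly at no cost to the agents. We show that this hope fails in every variant of the model.

\subsection{Contribution}
We measure the envy of a center by the number $c$ of goods that must be removed to eliminate it (EF$c$), and we ask how large $c$ must be if the agents are to receive an $\alpha$-EFX allocation. All goods must be allocated, and valuations are additive unless stated otherwise.

In Section~\ref{sec:item}, we start with item-based potential valuations. For $k\ge3$, two short examples show that every $\alpha>0$ can force $c\ge n-1$, and that every $\alpha>1/n$ can force $c$ to be arbitrarily large. The examples use two values and a common ranking, and either property guarantees EF1 at both levels~\cite[Theorems~6 and~12]{DFD}. We complement them with a polynomial-time algorithm that attains $c=n$ and $\alpha=1/n$ whenever $n\ge6$ and all agents share a ranking. We also point out that the item-based part of~\cite[Theorem~8]{DFD} fails without additivity.

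Our main result, in Section~\ref{sec:bundle}, concerns bundle-based valuations. For every $c\ge1$ and $\alpha>1/2$, we construct an instance with $O(c^2)$ centers of $O(c^2)$ agents in which no $\alpha$-EFX allocation is EF$c$ for the centers. Hence, the factors in $(1/2,1/\sqrt2]$, all of which are attainable without centers, are incompatible with any constant bound on center envy. For exact EFX the construction needs only two centers. For instance, two centers with $20$ agents each and $44$ goods rule out EF1 among the centers. Our instances do admit exact EFX allocations, so the obstruction comes from delegation. We do not determine whether $\alpha=1/2$ is attainable for bundle-based centers.

\subsection{Related work}
Apart from~\cite{DFD}, the closest work is by Scarlett, Teh and Zick~\cite{STZ}. For identical additive valuations, they combine EFX among agents with weighted EF1 among groups, and they show that EFX among groups conflicts with EF1 among agents. Lucet et al.~\cite{LBBM} extend the positive result to hierarchies of any depth. Under item-based \emph{realized} valuations, even EF1 at both levels can fail~\cite[Theorem~11]{DFD}. We are not aware of an earlier impossibility result for EF1 among bundle-based centers together with exact or approximate EFX among additive agents.

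In the classic setting, approximate EFX was introduced by Plaut and Roughgarden~\cite{PR}, who obtained the factor $1/2$. For additive valuations this was improved to $0.618$ by Amanatidis et al.~\cite{AMN}, and recently to $1/\sqrt2$ by Vishwa Prakash HV~\cite{HV}. Exact EFX can fail for non-additive valuations~\cite{Akrami}, and it can conflict with Pareto optimality~\cite{MRT}. Square-root lower bounds are known for groups whose members share one bundle, see Dupr\'e la Tour~\cite{Couples}. Those bounds come from discrepancy theory, which plays no role here.

Our constructions draw on several earlier ideas. Hosseini et al.~\cite{HSVX} observed that, under lexicographic preferences, EFX forces every envied bundle to be a singleton. Chaudhury et al.~\cite{CKMS} improve partial EFX allocations along cycles that use one unallocated good for each unenvied agent on the cycle, and our main instance is built so that such a cycle is one good short. Examples in which allocating the last good must hurt some agent appear in~\cite{CGM,CGMMM}. Finally, our centers give weight to only some of their members, which is similar in spirit to the prioritized agents of Bu et al.~\cite{Bu}.

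\section{Model and preliminaries}
We use the model of~\cite{DFD}. There are $k$ centers $C_1,\dots,C_k$, and center $C_j$ has a set $N_j$ of $n$ agents. Each agent $a$ has a nonnegative additive valuation $v_a$ over a set $M$ of $m$ goods. An \emph{allocation} partitions $M$ into bundles $A_a$, one for each agent. The \emph{bundling} of $C_j$ is $B_j=(A_a)_{a\in N_j}$.

Center $C_i$ evaluates a bundling $B=(S_1,\dots,S_n)$ in one of two ways.
\begin{itemize}
\item \textbf{Bundle-based.} Here $v_{C_i}(B)=\max_\pi\sum_{a\in N_i}v_a(S_{\pi(a)})$, where $\pi$ ranges over the bijections from $N_i$ to $[n]$.
\item \textbf{Item-based.} Here $v_{C_i}(B)$ is the largest welfare obtainable by redistributing the goods of $B$ among $N_i$. For additive agents it equals $V_i(S_1\cup\dots\cup S_n)$, where $V_i$ is additive and $V_i(g)=\max_{a\in N_i}v_a(g)$.
\end{itemize}
Under \emph{potential} valuations, a center evaluates its own bundling by the same rule. Under \emph{realized} valuations, it uses $\sum_{a\in N_i}v_a(A_a)$ instead.

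\subsection{Envy-based fairness concepts}
For $R\subseteq M$, let $B\setminus R$ be the bundling obtained by deleting the goods of $R$ from the bundles of $B$.

\begin{definition}
Let $\alpha\in(0,1]$ and let $c\ge0$ be an integer. An allocation is
\begin{itemize}
\item \emph{inter-$\alpha$-EFX}, if $v_a(A_a)\ge\alpha\, v_a(A_b\setminus\{g\})$ for all agents $a,b$ and all $g\in A_b$;
\item \emph{EF$c$ for the centers}, if for all $i\neq j$ there is a set $R$ of at most $c$ goods such that $v_{C_i}(B_i)\ge v_{C_i}(B_j\setminus R)$.
\end{itemize}
\end{definition}

As in~\cite{DFD}, we write $\fair{EF$c$}{inter-$\alpha$-EFX}$ when both conditions hold, and we omit $\alpha$ when it equals $1$. A realized value never exceeds the corresponding potential value, so an impossibility for potential valuations also holds for realized ones.

Call a good \emph{crowded} if its bundle contains another good. Removing that other good gives the following fact.

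\begin{observation}\label{obs:crowded}
If $g$ is crowded in an inter-$\alpha$-EFX allocation, then $v_a(A_a)\ge\alpha\,v_a(g)$ for every agent $a$.
\end{observation}

\section{Warm up: Centers with item-based valuations}\label{sec:item}
We say that the agents \emph{share a ranking} if the goods can be numbered so that $v_a(g_1)\ge\dots\ge v_a(g_m)$ for every agent $a$ of every center.

\subsection{Two impossibility results}

\begin{theorem}\label{thm:item-lower}
Let $n\ge2$ and $k\ge3$. Under item-based potential valuations, the following hold even when the agents share a ranking and only two values occur.
\begin{enumerate}
\item[(i)] For every $\alpha>0$, an $\fair{EF$(n-2)$}{inter-$\alpha$-EFX}$ allocation need not exist.
\item[(ii)] For every $\alpha>1/n$ and every $c$, an $\fair{EF$c$}{inter-$\alpha$-EFX}$ allocation need not exist.
\end{enumerate}
\end{theorem}

\begin{proof}
Both instances have \emph{big} goods and $z$ \emph{small} goods, where $z$ is sufficiently large. Fix $W>z/\alpha$. A \emph{selective} agent values big goods at $W$ and small goods at $1$. A \emph{low} agent values every good at $1$, and a \emph{high} agent values every good at $W$. The number of big goods is one less than the number of selective agents.

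Consider an inter-$\alpha$-EFX allocation. Some selective agent has no big good, and her value is at most $z<\alpha W$. By Observation~\ref{obs:crowded}, no big good is crowded. Some bundle has at least $z/(nk)$ goods, so each low or high agent needs at least $\alpha(z/(nk)-1)>1$ goods and cannot hold a big one. Hence, all selective agents but one hold a single big good and nothing else.

(i) Let all agents of $C_1$ and $C_2$, and one agent of $C_3$, be selective. All other agents are low. One of $C_1,C_2$ holds $n$ big goods, and $C_3$ values its bundling at $2W$ or more after any $n-2$ removals. The value of $C_3$ for its own bundling is at most $W+z<2W$.

(ii) Let $C_1$ and $C_2$ each have $n-1$ selective agents. All other agents are high. In one of these two centers, say $C_1$, all selective agents hold big goods. Let $t$ be the number of goods of its high agent. Center $C_1$ values every good at $W$, so EF$c$ implies that every center holds at most $t+n-1+c$ goods. In particular, $t\ge z/k-(n-1+c)$. Comparing the smallest bundle in $C_3$ with that of the high agent of $C_1$ gives
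\[
\frac{t+n-1+c}{n}\ge\alpha(t-1).
\]
Since $\alpha>1/n$, this is false for large $z$.
\end{proof}

\begin{remark}
Theorem~8 of~\cite{DFD} asserts that an $\fair{EF1}{inter-EFX}$ allocation exists for identical monotone valuations in all four variants. For the item-based variants, this fails without additivity. Take $n\ge3$, $k\ge2$, a set $P$ of $nk-1$ goods, a set $Z$ of $n$ further goods, and the submodular valuation
\[
v(S)=4|S\cap P|+3\min\{1,|S\cap Z|\}.
\]
Some agent gets no good of $P$, so EFX forces the goods of $P$ into singletons and $Z$ into one bundle. After any one removal, the center holding $Z$ has item-based value at least $4(n-2)+3n$. This exceeds the value $4n$ of every other center. The example does not affect the additive case or the bundle-based variants.
\end{remark}

\subsection{A matching algorithm for agents with ordered valuations}
For a shared ranking and $n\ge6$, the threshold in Theorem~\ref{thm:item-lower}(ii) is exact, and part (i) is optimal up to one good.

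\begin{theorem}\label{thm:item-upper}
If $n\ge6$ and the agents share a ranking, then under item-based potential valuations an $\fair{EF$n$}{inter-$(1/n)$-EFX}$ allocation can be computed in polynomial time.
\end{theorem}

Let $N=nk$. By adding goods of value zero, we may assume that $m\ge N$. Let $Z=\{g_{N+1},\dots,g_m\}$. Every agent will receive one of the first $N$ goods. The goods of $Z$ will be dealt as in Horizontal Round-Robin~\cite{DFD}, but only to the agents selected by the next lemma, which is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:select}
We can compute in polynomial time a nonempty set $H$ of agents with the following properties, where $p=N-|H|$, $h_j=|H\cap N_j|$, and $q$ is the number of centers with $h_j>0$.
\begin{enumerate}
\item[(a)] If $a\notin H$, then $v_a(Z)/q\le(n-2)\,v_a(g_p)$.
\item[(b)] If $h_j=0$, then $V_j(Z)/q\le(n-2)\,V_j(g_p)$.
\item[(c)] If $|H|>1$ and $a\in H\cap N_j$, then $v_a(g_{p+1})\le3\,v_a(Z)/(qh_j)$.
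\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:item-upper}]
Call $a\in H\cap N_j$ \emph{lone} if $h_j=1$. Hand out $g_1,\dots,g_N$ in order, one per agent, serving the agents outside $H$ first and the lone agents last. We call these the \emph{initial} goods. Then deal $Z$ in order, cycling through the $q$ centers that meet $H$, with those having $h_j\ge2$ first. Each such center passes its goods cyclically to its members in $H$.

Let $Z_j$ be the part of $Z$ that $C_j$ receives, and let $u$ be any additive valuation that respects the ranking. Comparing each good of $Z_j$ with the goods of the preceding round gives
\begin{equation}\label{eq:rr}
u(Z_j)\le u(g_N)+u(Z)/q,\qquad u(Z_j)\le u(g_N)+u(Z_i)\quad\text{whenever }h_i>0.
\end{equation}

We first compare $C_i$ with $C_j$. Removing the $n$ initial goods of $C_j$ leaves $Z_j$. If $h_i>0$, the second inequality in~\eqref{eq:rr} shows that no envy remains. If $h_i=0$, the first inequality and (b) give $V_i(Z_j)\le(n-1)V_i(g_p)$, while $C_i$ holds $n$ goods worth at least $V_i(g_p)$ each.

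Next, we compare agent $a$ with another agent $b$. Singletons cause no violation, so it suffices to show $v_a(A_b)\le n\,v_a(A_a)$ for $b\in H$. If $a\notin H$, then~\eqref{eq:rr} and (a) give
\[
v_a(A_b)\le2v_a(g_p)+v_a(Z)/q\le n\,v_a(g_p)\le n\,v_a(A_a).
\]
Suppose that $a\in H\cap N_j$. After her initial good, she receives one of every $qh_j$ consecutive goods of $Z$, so $v_a(A_a)\ge v_a(Z)/(qh_j)$. By (c), she values the initial good of $b$ at no more than $3v_a(A_a)$.

The goods of $a$ cut the rest of $Z$ into stretches. Each center receives at most $h_j$ goods of a stretch, and each such good is worth at most the last good that $a$ received before it. If $b$ is not lone, or if both agents are lone, then $b$ receives at most $\lceil n/2\rceil$ goods per stretch. Therefore $v_a(A_b)\le(3+\lceil n/2\rceil)v_a(A_a)\le n\,v_a(A_a)$.

Finally, suppose that $b$ is lone and $a$ is not. Then $b$ receives at most $n$ goods per stretch. She receives at most $n-1$ in the first stretch, because the center of $a$ is served earlier, and her initial good comes after that of $a$. Thus each good of $a$ accounts for at most $n$ goods of $b$, none of them more valuable.
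\end{proof}

\section{Inter-fairness for centers with bundle-based valuations}\label{sec:bundle}
We now state our main result.

\begin{theorem}\label{thm:main}
Let $c\ge1$, and suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $\alpha\in(1/2,1]$, $\;n\ge2(c+3)(c+4)$ and $k\ge(c+3)(c+4)+2$;
\item[(ii)] $\alpha=1$, $\;n\ge(c+3)(c+4)$ and $k\ge2$.
\end{enumerate}
Then there is an instance with $nk+c+3$ goods and strictly positive additive valuations that admits an inter-EFX allocation, but admits no $\fair{EF$c$}{inter-$\alpha$-EFX}$ allocation under bundle-based potential or bundle-based realized valuations.
\end{theorem}

\subsection{Necessity for a new construction}
The examples of Section~\ref{sec:item} exploit the fact that an item-based center may imagine handing many bundles to one agent. A bundle-based center cannot do this. Indeed, every inter-EFX allocation is EF$n$ for such centers: once one good is removed from each nonempty bundle of $C_j$, no agent prefers any of these bundles to her own. To get a lower bound, we will force many agents of one center to envy distinct bundles of another.

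We place most goods on a circle divided into $r+1$ arcs, and add $r$ extra goods. Each arc has its own agents, most of whom prefer the goods they meet first when walking forward along the circle. Approximate EFX prevents them from walking past a crowded good. A few special agents may instead step back to the last good of the previous arc. A counting argument then leaves two possibilities. Either somebody steps back in every arc, or the extra goods are attached to the last goods of distinct arcs and are held by agents who walked forward. In the first case, there are too few extra goods to compensate everyone who stepped back. In the second, almost all extra goods end up in one center.

\subsection{The instance}
Let $r=c+3$ and $\ell=r+1$. Let $s=r$ in case (i), and $s=0$ in case (ii). The agents are divided into \emph{blocks} $0,\dots,\ell-1$, with indices taken modulo $\ell$. There are four kinds of agents.
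\begin{itemize}
\item Block $i$ has one \emph{leader} $z_i$. All leaders belong to $C_1$.
\item The agents of $C_2$ are \emph{followers}. We distribute them so that each block has at least $s+c+3$.
\item Block $i$ has $s$ \emph{guards} $y_{i,1},\dots,y_{i,s}$. The $\ell s$ guards belong to distinct centers among $C_3,\dots,C_k$.
\item All remaining agents are \emph{fillers} and belong to block $0$.
\end{itemize}
The bounds on $n$ and $k$ make this possible.

Block $i$ has a set $T_i$ of $s+c+2$ \emph{private} goods and a set $L_i$ of \emph{common} goods, where $|T_i|+|L_i|$ equals the number of agents in the block. There are also $r$ \emph{extra} goods $e_1,\dots,e_r$, so $m=nk+r$.

Arrange $L=\bigcup_iL_i$ on a circle, with $L_0,\dots,L_{\ell-1}$ as consecutive arcs, and let $x_i$ be the last good of $L_i$. Let $\pos_i(g)\in\{1,\dots,|L|\}$ be the position of $g$ when the circle is traversed from the first good of $L_i$. Note that $\pos_i(x_{i-1})=|L|$.

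Fix $\beta$ with $1/(2\alpha)<\beta<1$. Put $\delta=\ell\eta$ and $\eps=(\ell+1)\eta$, where $\eta>0$ is small enough that
\begin{equation}\label{eq:small}
r\eps\le\tfrac16\,4^{-|L|}\qquad\text{and}\qquad\beta+m\eps+\eta\le1.
\end{equation}
An agent of block $i$ values the private goods of other blocks at $0$. We remove all zeros at the end of the proof. Her remaining values are as follows.

\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $g\in T_i$ & $x_{i-1}$ & $g\in L\setminus\{x_{i-1}\}$ & extra goods\\
\midrule
follower & $1$ & $4^{-|L|}$ & $4^{-\pos_i(g)}$ & $\eps$\\
leader $z_i$ & $1$ & $1-\delta$ & $4^{-\pos_i(g)}$ & $\eps$\\
guard $y_{i,j}$ & $1$ & $\beta$ & $\eps$ & $\beta$ for $e_j$, otherwise $\eps$\\
filler ($i=0$) & $0$ & $\eta\,4^{-|L|}$ & $\eta\,4^{-\pos_0(g)}$ & $\eta\eps$\\
\bottomrule
\end{tabular}
\end{center}

The fillers share one valuation, under which $M$ is worth less than $\eta$. Hence, in any matching of bundles to the agents of a center, the fillers together contribute less than $\eta$.

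\begin{lemma}\label{lem:efx}
The instance admits an inter-EFX allocation.
\end{lemma}

\begin{proof}
In block $i$, give one good of $T_i$ to the leader, to each guard, and to each of $c+1$ followers. Give one good of $L_i$ to every other agent of the block. Add $e_j$ to the bundle containing $x_j$, for $j\in[r]$. The only bundles with more than one good are the pairs $\{x_j,e_j\}$. An agent with a private good has value $1$, which no single good exceeds. Every other agent is a follower or filler holding a good of her own arc, and she values it at least as much as any $x_j$ or $e_j$.
\end{proof}

\subsection{The structure of fair allocations}
Suppose, for the sake of contradiction, that some allocation is $\fair{EF$c$}{inter-$\alpha$-EFX}$ under bundle-based potential valuations. All lemmas in this subsection refer to this allocation.

\begin{lemma}\label{lem:private}
Each good of $T_i$ is the entire bundle of a leader, guard or follower of block $i$. In particular, at least $c+1$ bundles of $C_2$ are singletons from $T_i$.
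\end{lemma}

\begin{proof}
Block $i$ has more followers than private goods, so one of its followers holds no good of $T_i$. Her value is at most $1/3+r\eps\le1/2<\alpha$. By Observation~\ref{obs:crowded}, no good of $T_i$ is crowded.

Since $m>nk$, some good is crowded. It is not private, so every agent values it positively. By Observation~\ref{obs:crowded}, every agent therefore values her own bundle positively, which proves the first claim. The leader and the guards account for at most $s+1$ of the $s+c+2$ goods of $T_i$, which proves the second.
\end{proof}

For any set $R$ of at most $c$ goods, $B_2\setminus R$ still contains a singleton from every $T_i$. Thus EF$c$ towards $C_2$ implies
\begin{equation}\label{eq:floor}
v_{C_1}(B_1)\ge\ell,\qquad v_{C_h}(B_h)\ge1\quad\text{for every center $C_h$ that contains a guard.}
\end{equation}

\begin{lemma}\label{lem:guard}
Each guard $y_{i,j}$ holds either a private good or both $x_{i-1}$ and $e_j$.
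\end{lemma}

\begin{proof}
Suppose that she holds no private good. The other agents of her center are fillers, so by Lemma~\ref{lem:private} the center holds no private good. By~\eqref{eq:floor}, one of its bundles is worth more than $1-\eta\ge\beta+m\eps$ to her. This bundle must contain both $x_{i-1}$ and $e_j$. These goods are then crowded, so her own value is at least $\alpha\beta>1/2$. Every other bundle of the center is worth at most $m\eps<1/2$ to her. Hence she holds this bundle.
\end{proof}

An agent of block $i$ is \emph{retreating} if she is a leader or guard and holds $x_{i-1}$. An agent is \emph{advancing} if she is not retreating and holds no private good. By Lemma~\ref{lem:guard}, no guard is advancing. An advancing agent of block $i$ \emph{passes} a common good $g$ if she holds no common good $g'$ with $\pos_i(g')\le\pos_i(g)$.

\begin{lemma}\label{lem:pass}
Some common good is crowded, and no agent passes a crowded good. Every agent without a private good holds exactly one common good.
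\end{lemma}

\begin{proof}
By Lemma~\ref{lem:private}, exactly $|L|$ agents have no private good, and they hold all common and extra goods. If no common good were crowded, each of them would hold one common good and nothing else, leaving the extra goods unallocated.

Suppose that an advancing follower or leader of block $i$ passes $g$, and let $t=\pos_i(g)$. By~\eqref{eq:small}, her value is at most
\[
\sum_{t'>t}4^{-t'}+r\eps\le\tfrac12\,4^{-t}.
\]
She values $g$ at $4^{-t}$ or more, so $g$ is not crowded by Observation~\ref{obs:crowded}. For a filler, both values are multiplied by $\eta$.

It follows that every advancing agent holds a common good, since otherwise she would pass them all. Every retreating agent holds one by definition. There are $|L|$ such agents and $|L|$ common goods, so each holds exactly one.
\end{proof}

The next lemma is the core of the argument.

\begin{lemma}\label{lem:dichotomy}
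One of the following holds.
\begin{enumerate}
\item[(A)] Every $x_i$ is held by a retreating agent.
\item[(B)] Every crowded common good is some $x_i$ and is held by an advancing agent.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $b_i=1$ if $x_i$ is held by a retreating agent, and $b_i=0$ otherwise. Let $p_i$ be the number of agents who pass $x_i$. We count in two ways the advancing agents who hold a good of $L_i$ or pass $x_i$.

There are $|L_i|-b_i$ of the first kind and $p_i$ of the second. On the other hand, these agents are exactly the $|L_i|-b_{i-1}$ advancing agents of block $i$, together with the $p_{i-1}$ agents who pass $x_{i-1}$. The latter all belong to other blocks, because $x_{i-1}$ comes last for block $i$. Therefore
\[
p_i-b_i=p_{i-1}-b_{i-1}\qquad\text{for all }i.
\]
An agent who passes $x_i$ passes all of $L_i$. By Lemma~\ref{lem:pass}, we have $p_i=0$ whenever $L_i$ contains a crowded good, and this happens for some $i$. Hence the common value of $p_i-b_i$ is $-1$ or $0$.

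If it is $-1$, then $b_i=1$ for every $i$, which is (A). Suppose that it is $0$, and let $g\in L_i$ be crowded. Then $b_i=p_i=0$, so the holder of $x_i$ is advancing. She passes all other goods of $L_i$, so $g=x_i$. This is (B).
\end{proof}

Finally, we examine how $C_1$ evaluates its own bundling. Fix a matching that attains $v_{C_1}(B_1)$, and let $Q_i$ be the bundle it assigns to $z_i$. This need not be the bundle that $z_i$ holds. We have
\begin{equation}\label{eq:own}
v_{C_1}(B_1)<\eta+\sum_iv_{z_i}(Q_i).
\end{equation}

\begin{lemma}\label{lem:matching}
Each $Q_i$ is a singleton from $T_i$ or contains $x_{i-1}$. If $z_i$ holds no private good, then $Q_i$ contains $x_{i-1}$.
\end{lemma}

\begin{proof}
Every bundle contains exactly one private or common good. Leader $z_i$ values that good at no more than $1$, and at no more than $1/4$ unless it lies in $T_i\cup\{x_{i-1}\}$. If the first claim failed,~\eqref{eq:own} would give $v_{C_1}(B_1)<\eta+\ell-3/4+r\eps<\ell$, contradicting~\eqref{eq:floor}. The second claim follows because $z_i$ is the only agent of $C_1$ who can hold a good of $T_i$.
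\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We rule out both cases of Lemma~\ref{lem:dichotomy}.

\smallskip
\emph{Case (A).} Let $t$ of the $\ell$ retreating agents be guards. By Lemma~\ref{lem:guard}, each of these guards holds an extra good, so $C_1$ holds at most $r-t$ extra goods. The other $\ell-t$ retreating agents are leaders, and for each of them $Q_i$ contains $x_{i-1}$ by Lemma~\ref{lem:matching}. Thus~\eqref{eq:own} gives
\[
v_{C_1}(B_1)<\eta+\ell-(\ell-t)\delta+(r-t)\eps=\ell-t\eta\le\ell,
\]
contradicting~\eqref{eq:floor}.

\smallskip
\emph{Case (B).} We first show that no bundle contains two extra goods $e_j$ and $e_{j'}$. Such a bundle contains a crowded common good, which by (B) is some $x_i$ with an advancing holder. In particular, neither $z_{i+1}$ nor any guard of block $i+1$ holds $x_i$.
\begin{itemize}
\item Under assumption (i), guard $y_{i+1,j}$ holds a private good by Lemma~\ref{lem:guard}, so her value is $1$. After $e_{j'}$ is removed, she values the bundle at $2\beta>1/\alpha$ or more.
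\item Under assumption (ii), we have $\alpha=1$, and leader $z_{i+1}$ has value at most $1$. After $e_{j'}$ is removed, she values the bundle at $1-\delta+\eps=1+\eta$ or more.
\end{itemize}
Both contradict inter-$\alpha$-EFX. Hence exactly $r=\ell-1$ of the goods $x_i$ are crowded, each by one extra good. Let $x_u$, with $0\le u<\ell$, be the one that is not crowded.

Next, we show that at most one crowded $x_i$ lies outside $C_2$. Its holder is advancing, and is therefore a filler or a leader. By Lemma~\ref{lem:pass}, the only crowded common good that a filler can hold is the first one in the order $\pos_0$. Call it $x^*$.

Suppose now that a leader $z_i$ is advancing. Her value is at most $1/4+r\eps<\alpha(1-\delta)$, so $x_{i-1}$ is not crowded, and $i=u+1$. By Lemma~\ref{lem:matching}, $x_u$ is held in $C_1$. It is not held by $z_{u+1}$, who would then be retreating. Nor is it held by another leader, who would then be advancing. So a filler holds $x_u$. She passes $x_0,\dots,x_{u-1}$, which forces $u=0$. Then $x^*=x_1$, and this is also the only crowded common good that $z_1$ can hold. Thus every crowded $x_i$ other than $x^*$ is held in $C_2$.

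Consequently, $C_1$ holds at most one extra good. By Lemma~\ref{lem:matching}, at most one $Q_i$ is worth more than $1$ to its leader, and such a bundle is worth $1-\delta+\eps=1+\eta$. By~\eqref{eq:own},
\[
v_{C_1}(B_1)<\ell+2\eta.
\]
On the other hand, $C_2$ holds at least $r-1=c+2$ bundles of the form $\{x_i,e_j\}$. Let $R$ be any set of at most $c$ goods. Two of these bundles are disjoint from $R$. Match them to the corresponding leaders $z_{i+1}$, who value them at $1+\eta$ each. By Lemma~\ref{lem:private}, every other leader can be matched to a private good of her block that remains in $B_2\setminus R$. Hence
\[
v_{C_1}(B_2\setminus R)\ge\ell+2\eta,
\]
and the allocation is not EF$c$ for the centers.

\smallskip
It remains to remove the zeros. There are finitely many allocations and sets $R$, and each allocation fails the requirement through strict inequalities between continuous functions of the values. The failure therefore persists when every zero is replaced by a sufficiently small positive number. The allocation of Lemma~\ref{lem:efx} remains inter-EFX, since only values of private goods increase and these goods form singletons.
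\end{proof}

\section{Discussion}
For identical additive agents, EFX among the agents costs the centers a single good. For general additive agents, no constant number of goods suffices in any of the four variants, and this remains true for every approximation factor above $1/2$. Several questions remain.

\begin{enumerate}
\item \textbf{The threshold for bundle-based centers.} Our guards must prefer a private good to either of two other goods, yet value those two together at more than $1/\alpha$ times as much. This requires $\alpha>1/2$. Is $\fair{EF1}{inter-$(1/2)$-EFX}$ always attainable? Our construction also does not rule out $\fair{EF1}{inter-EF1}$.

\item \textbf{The number of removed goods.} On additive instances that admit an EFX allocation, the worst-case number of removals needed by bundle-based centers under exact EFX lies between $\Omega(\sqrt n)$ and $n$. For $1/2<\alpha<1$, we do not know whether the lower bound holds with a constant number of centers.

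\item \textbf{Restricted valuations.} The instance of Section~\ref{sec:bundle} uses different rankings within a center. It leaves open whether bundle-based centers are compatible with EFX when all agents share a ranking, or when the agents within each center are identical.
\end{enumerate}

\appendix
\section{Missing Proof from Section~\ref{sec:item}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
For $x\in[k]$ and $h\in[N]$, call a valuation $u$ \emph{$(x,h)$-hungry} if
\[
u(Z)>(n-2)\,x\,u(g_{N-h+1}).
\]
We apply this term to agents through $v_a$ and to centers through $V_j$. Let $d_j(x,h)$ be the number of $(x,h)$-hungry agents of $C_j$, except that $d_j(x,h)=1$ if there are none but the center is $(x,h)$-hungry. Nobody is $(x,N+1)$-hungry, so $d_j(x,N+1)=0$. The function $d_j$ is nonincreasing in both arguments.

Give each center $n$ \emph{slots} $(j,1),\dots,(j,n)$. Let $\lambda_x(j,t)$ be the largest $h$ with $d_j(x,h)\ge t$, or $0$ if there is none. Then $\lambda_k\le\dots\le\lambda_1$ pointwise. Given integer levels $\lambda$ on the slots, call a set $U$ of slots \emph{stable} if $\lambda\ge|U|$ on $U$ and $\lambda\le|U|$ outside $U$. Let $q$ be the number of centers with a slot in $U$.

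If one level rises by one, stability can fail only because a slot outside $U$ reaches level $|U|+1$. We restore it by adding this slot and removing a slot whose level equals the old size of $U$, if $U$ contains one. This increases $q$ by at most one.

Start with $\lambda=0$ and $U=\emptyset$, and raise the levels in unit steps to $\lambda_k$. At this point $q\le k$. In general, suppose that $\lambda=\lambda_x$ and $q\le x$. If $q=x$ or $x=1$, stop. Otherwise, raise the levels towards $\lambda_{x-1}$, stopping as soon as $q=x$. If this never happens, we reach $\lambda_{x-1}$ with $q\le x-1$ and repeat. There are at most $N^2$ unit steps in total.

If we stop with $U=\emptyset$, then $\lambda=\lambda_1=0$, so no agent or center is $(1,1)$-hungry. Any set $H$ consisting of one agent then satisfies the lemma.

Otherwise, we stop with $\lambda_q\le\lambda\le\lambda_{q'}$, where $q'=\max\{1,q-1\}\ge q/2$. Let $h=|U|$, let $p=N-h$, and let $h_j$ be the number of slots of $C_j$ in $U$. Stability gives
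\[
d_j(q,h+1)\le h_j\le d_j(q',h).
\]
If $C_j$ has a $(q',h)$-hungry agent, put $h_j$ such agents into $H$, including all who are $(q,h+1)$-hungry. If it has none and $h_j>0$, then $h_j=1$ and the center is $(q',h)$-hungry. In that case, put into $H$ an agent $a\in N_j$ that maximizes $v_a(Z)$, so that $v_a(Z)\ge V_j(Z)/n$.

No agent outside $H$ and no center with $h_j=0$ is $(q,h+1)$-hungry, which gives (a) and (b). Under either selection rule, an agent $a\in H\cap N_j$ satisfies
\[
\frac{v_a(Z)}{h_j}\ge\frac{(n-2)q'}{n}\,v_a(g_{p+1})\ge\frac q3\,v_a(g_{p+1}),
\]
where we used $h_j\le n$, $q'\ge q/2$ and $n\ge6$. This is (c).
\end{proof}

\end{document}
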